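# A CUBE ROOT LAW FOR THE STEP SIZE OF THE CENTRE OF MASS ALGORITHM ON SPECTRAL BALLS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Manton's algorithm for the Karcher mean on a compact Lie group is gradient descent with unit step, started at a data point. Motivated by his remark that a better norm should enlarge its domain of convergence, this paper considers unitary or rotation matrices in a spectral norm ball of radius $r<\pi/2$. The ball is convex and the mean is unique, yet on $\mathcal U(n)$, $n\ge2$, and $\mathcal{SO}(n)$, $n\ge4$, the algorithm can converge to the wrong point when $r$ is near $\pi/2$. On these groups, the largest constant step in $(0,1]$ guaranteeing convergence to the mean is proved to be of order $(\cos r)^{1/3}$. The upper and lower bounds match up to an absolute factor, independent of the dimension and the number of points.

## 1. INTRODUCTION

Averaging rotations or unitary matrices is commonly done by minimising a sum of squared distances. If $\mathcal G$ is a compact Lie group with bi-invariant distance $d$, a Karcher mean of $Q_1,\dots,Q_k\in\mathcal G$ is a global minimiser of

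$$f(X)=\frac1{2k}\sum_{j=1}^k d^2(Q_j,X).\tag{1}$$

Manton [12] computes it by unit step gradient descent started at $Q_1$. His convergence theorem concerns data in a Riemannian ball. Such a ball is small in high dimensions, because it bounds the sum of squares of all the rotation angles. He remarks, without giving a radius, that the Finsler norms of Grove, Karcher and Ruh [7] allow much larger balls. Karcher [9] has also stressed the advantage of these norms.

The natural candidate on $\mathcal G=\mathcal U(n)$ or $\mathcal{SO}(n)$ is the spectral ball

$$B_r=\{X\in\mathcal G:\ \text{every eigenvalue of $X$ is $e^{i\theta}$ with }|\theta|\le r\}.\tag{2}$$

The normalisation in [7] is met by twice the spectral norm, and the radius there then corresponds to $r=\pi/4$. Miglioli [13] showed that $B_r$ is geodesically convex for all $r<\pi/2$. At $r=\pi/2$, two points can have more than one mean.

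For Riemannian balls, uniqueness of the mean was established in [8, 10, 2]; see [5] for recent quantitative results. Afsari, Tron and Vidal [3] conjectured that, in non-negative curvature, the unit step works throughout the Riemannian balls covered by [2]. They proved this in constant curvature. In particular, on $\mathcal{SO}(3)$ the unit step works in $B_r$ for every $r<\pi/2$.

The present paper shows that this last statement does not extend to higher dimensions, even with a smaller step independent of $r$, and determines how fast the step must shrink. There are absolute constants $c_-,c_+>0$ such that the following hold for $0<r<\pi/2$.

- For every $n$ and all data in $B_r$, every step $0<\eta\le c_-(\cos r)^{1/3}$ gives convergence to the mean (Theorem 7).
- On $\mathcal U(n)$, $n\ge2$, and $\mathcal{SO}(n)$, $n\ge4$, whenever $c_+(\cos r)^{1/3}\le\eta\le1$ there are data in $B_r$ for which the algorithm, started at $Q_1$, converges to a different point (Theorem 8).

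The second range is non-empty only for $r$ near $\pi/2$. A separate example shows the unit step failing at $r=89^\circ$. These examples limit how far the remark in [12] can be taken. They do not bear on the conjecture in [3], which concerns Riemannian balls.

The exponent arises as follows. One step can overshoot $B_r$ by an amount of order $\eta^3$, while the cut locus of a data point can lie at a distance of order $\cos r$ from $B_r$. The examples make a single crossing permanent. Conversely, the convergence proof shows that overshoots cannot accumulate, even though $B_r$ need not be invariant. Uniqueness of the mean in $B_r$ is needed as an auxiliary fact, and a proof is included for completeness.

## 2. SPECTRAL BALLS AND THE ALGORITHM

The algorithm is that of [12], with a step size inserted and the stopping test removed. Throughout, $\log$ of a matrix is the principal logarithm.

**Algorithm 1** *Given $Q_1,\dots,Q_k\in\mathcal G$ and $\eta\in(0,1]$:*

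1. *Set $X:=Q_1$.*
2. *Compute $A_j:=-i\log(X^{-1}Q_j)$ and $A:=\frac1k\sum_jA_j$.*
3. *Set $X:=Xe^{i\eta A}$ and return to step 2.*

Notes: i) The algorithm *breaks down* if some $X^{-1}Q_j$ has the eigenvalue $-1$. Otherwise each $A_j$ is Hermitian with spectrum in $(-\pi,\pi)$. ii) A step $\eta$ is *safe* for $B_r$ if, for all $k$ and all data in $B_r$, the algorithm does not break down and converges to a Karcher mean. iii) Balls with other centres reduce to (2) by left translation. iv) Real data give real iterates, and the distance on $\mathcal{SO}(n)$ is the restriction of that on $\mathcal U(n)$. It therefore suffices to prove convergence on $\mathcal U(n)$.

Write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm, which defines $d$. Put $\operatorname{Re}X=(X+X^*)/2$, $\operatorname{Im}X=(X-X^*)/(2i)$ and

$$\varepsilon=\cos r.$$

Then $B_r=\{X:\operatorname{Re}X\ge\varepsilon I\}$ in the semidefinite order. All constants implied by $O(\cdot)$ are absolute.

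### 2.1. Gradient, Hessian and Descent

Where the $A_j$ are defined, $f=\frac1{2k}\sum_j\|A_j\|_F^2$ is smooth and has gradient $-iXA$. Identify the tangent vector $iXH$ with the Hermitian matrix $H$. The standard Jacobi field formula for the Hessian is then

$$\operatorname{Hess}f=\mathrm{id}-\frac1k\sum_jg(\tfrac12\operatorname{ad}_{A_j}),\qquad g(x)=1-x\cot x.\tag{3}$$

The exponential map does not increase lengths, so $d(Xe^{i\eta A},Q_j)\le\|\eta A-A_j\|_F$. Squaring and averaging gives

$$f(Xe^{i\eta A})\le f(X)-\tfrac\eta2\|A\|_F^2,\qquad0<\eta\le1.\tag{4}$$

### 2.2. Coordinates on $\mathcal U(2)$

Regard $\mathcal{SU}(2)$ as the unit sphere in $\mathbb R^4$, with distance $\delta$, exponential map $\exp_x$ and inverse $\log_x$. The map $\exp_x$ is 1-Lipschitz. Take $I$ as the north pole. The matrices

$$J(\phi)=i\begin{pmatrix}\cos\phi&\sin\phi\\ \sin\phi&-\cos\phi\end{pmatrix}$$

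form a great circle in the equator. The point of latitude $h$ and longitude $\phi$ is $(\sin h)I+(\cos h)J(\phi)$.

Let $(t,x)$ represent $e^{it}x\in\mathcal U(2)$, whose eigenvalues are $e^{i(t\pm\delta(x,I))}$. The pairs $(t,x)$ and $(t+\pi,-x)$ represent the same matrix. Call a representative $(s,y)$ *admissible at* $(t,x)$ if

$$|s-t|+\delta(x,y)<\pi.\tag{5}$$

In that case $\log((e^{it}x)^{-1}e^{is}y)=i(s-t)I+\log(x^{-1}y)$. Hence, in terms of admissible representatives $(s_j,y_j)$ of the data, one step of Algorithm 1 is

$$t'=(1-\eta)t+\frac\eta k\sum_js_j,\qquad x'=\exp_x(\eta v(x)),\qquad v(x)=\frac1k\sum_j\log_xy_j.\tag{6}$$

The group $\mathcal U(2)$ embeds in $\mathcal{SO}(4)$ by identifying $\mathbb C^2$ with $\mathbb R^4$, and both embed in larger groups by appending an identity block. These embeddings preserve the largest absolute eigenangle and commute with Algorithm 1. Counterexamples therefore need only be built on $\mathcal U(2)$.

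## 3. A NUMERICAL EXAMPLE

Let $\eta=1$ and $r=89^\circ$. Take seven copies of $e^{ir}I$, twelve copies of $y=\operatorname{diag}(e^{ir},e^{-ir})$ and one copy of $e^{-ir}I$. The diagonal matrix with angles $(80.1^\circ,-26.7^\circ)$ is a critical point in $B_r$, and hence is the mean by Theorem 7 below.

Start at the point $X_0\in B_r$ with $t=0$, $h=1^\circ$ and $\phi=150^\circ$. Evaluating (6) gives the following values, in degrees and rounded.

| iterate | $t$ | $h$ | $\phi$ | $v$ (north, west) |
|---|---|---|---|---|
| 0 | 0 | 1 | 150 | (41.45, 89.77) |
| 1 | 26.7 | 24.29 | 49.79 | (7.32, 30.48) |
| 2 | 35.7 | 27.52 | 15.01 | |

The first iterate has an eigenangle of $92.4^\circ$, so it has crossed the cut locus of $e^{-ir}I$. The admissible representative of that point is now $(91^\circ,-I)$, and remains so while $h<t-1^\circ$.

With this representative, $t$ stays at $35.7^\circ$ from iterate 2 onwards, and $v$ vanishes at the point $x_*$ with $h=27.6^\circ$, $\phi=0$. Iterate 2 is within $14^\circ$ of $x_*$. On that ball, $-v$ is the gradient of a function whose Hessian is at most 1 and at least

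$$1-0.6\,g(40.6^\circ)-0.35\,g(76.4^\circ)-0.05\,g(131.6^\circ)>\tfrac12.$$

Therefore $\delta(x',x_*)\le|v(x)-\log_xx_*|\le\frac12\delta(x,x_*)$. All later iterates have $h\le34.6^\circ$, and all the representatives stay admissible. The limit is diagonal with angles $(98.1^\circ,-26.7^\circ)$, an error of $18^\circ$.

To start at a data point, put $Q_1=X_0$ and repeat each of the twenty points $M$ times. This changes the update by $O(1/M)$. The limit above is attracting and (5) holds strictly along the trajectory. So for large $M$ the iterates, unless they break down, eventually stay near the same wrong point. The unit step is thus not safe at $89^\circ$. Nothing below depends on this example.

## 4. POSITIVE MAPS AND BOUNDS

This section describes how $\operatorname{Re}X$ moves under the algorithm. For Hermitian $B$, let $\mathcal M_BH=(BH+HB)/2$. In an eigenbasis of $B$, a function $\chi(\mathcal M_B)$ multiplies the $(a,b)$ entry of $H$ by $\chi((\lambda_a+\lambda_b)/2)$. In particular, $e^{z\mathcal M_B}H=e^{zB/2}He^{zB/2}$.

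Two classical integrals are needed. For $|x|<\pi$,

$$\psi(x):=\frac x{\sin x}=\int_{-\infty}^\infty\frac{\pi e^{2sx}\,ds}{2\cosh^2\pi s},\qquad g(x)=\int_0^\infty(\cosh2sx-1)\,d\nu(s),\tag{7}$$

where $d\nu=\pi\,ds/\sinh^2\pi s$. The first shows that $\psi(\mathcal M_B)$ preserves the semidefinite order when $\|B\|<\pi$.

At a point where the $A_j$ are defined, put

$$\mathcal T=\frac1k\sum_jg(\mathcal M_{A_j}),\qquad K=\frac1k\sum_jg(A_j/2),\qquad W=\frac1k\sum_j\psi(A_j),\qquad V=-\mathcal M_A\operatorname{Im}X.$$

Then $0\le K\le I$, $W\ge I$ and $\|V\|\le\pi$. With $D_j(s)=\cosh(sA_j)-I$, the second integral in (7) gives

$$\mathcal TZ=KZ+ZK+\mathcal PZ,\qquad\mathcal PZ=\frac1k\sum_j\int_0^\infty\big[D_jZD_j+\sinh(sA_j)Z\sinh(sA_j)\big]\,d\nu.\tag{8}$$

This splitting into a drift and a positive map has the form familiar from [11].

**Lemma 2** *Let the data lie in $B_r$. Suppose $\operatorname{Re}X=Z+E$ with $Z\ge0$ and $\|E\|\le\kappa<\varepsilon$. Then the $A_j$ are defined and*

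$$P:=V+Z-KZ-ZK\ \ge\ \mathcal PZ+(\varepsilon-\kappa)W.\tag{9}$$

PROOF. Since $\operatorname{Re}(X+Q_j)>0$, the matrix $X+Q_j$ is invertible, so $A_j$ is defined. Write $\mathcal M=\mathcal M_{A_j}$. The matrix $e^{i\mathcal M}X=e^{iA_j/2}Q_je^{-iA_j/2}$ lies in $B_r$. Taking its real part gives

$$\cos(\mathcal M)(Z+E)-\sin(\mathcal M)\operatorname{Im}X\ge\varepsilon I.$$

The map $\cos\mathcal M$ is an average of two spectral norm isometries, so $\|\cos(\mathcal M)E\|\le\kappa$. Remove this term and apply $\psi(\mathcal M)$ to obtain

$$Z-g(\mathcal M)Z-\mathcal M\operatorname{Im}X\ge(\varepsilon-\kappa)\psi(A_j).$$

Average over $j$ and use (8). □

For $Z\ge0$, write $\langle\xi,\zeta\rangle_Z=\xi^*Z\zeta$ and $|\xi|_Z^2=\xi^*Z\xi$. The next lemma shows that the positive term in (9) controls both $K$ and $A$.

**Lemma 3** *There is an absolute constant $c_1$ such that, if $0\le Z\le2I$, $0<s_0\le1$ and $|\xi|=1$, then*

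$$|K\xi|_Z^2+|A\xi|_Z^2\le c_1\big(s_0^{-1}\,\xi^*(\mathcal PZ)\xi+s_0^2\big).$$

PROOF. Let $q_j=\int(|D_j\xi|_Z^2+|\sinh(sA_j)\xi|_Z^2)\,d\nu$. On $(0,1]$ the density of $\nu$ is comparable with $s^{-2}$, and $\|D_j(s)\|=O(s^2)$. Also $\nu([s_0,\infty))\le1/s_0$. Split $g(A_j/2)=\int D_j\,d\nu$ at $s_0$ and apply the Cauchy–Schwarz inequality to the tail:

$$|g(A_j/2)\xi|_Z\le O(s_0)+(q_j/s_0)^{1/2}.$$

Next, $A_j=s^{-1}\sinh(sA_j)+O(s^2)$ on $(0,1]$, so

$$|A_j\xi|_Z^2\le\frac1{s_0}\int_0^{s_0}\big(2s^{-2}|\sinh(sA_j)\xi|_Z^2+O(s^4)\big)\,ds=O(q_j/s_0+s_0^4).$$

Average over $j$, using the convexity of $|\cdot|_Z^2$. □

The logarithm changes rapidly near the cut locus. The next lemma bounds this change by the weight $\psi$ that appears in (9). It uses a theorem of Aleksandrov and Peller [4, Section 5]: if $\chi$ is Hölder continuous of order $1/2$ on the unit circle, then $\|\chi(U)-\chi(U')\|\le c_\chi\|U-U'\|^{1/2}$ for all unitaries $U,U'$, with $c_\chi$ depending only on $\chi$.

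**Lemma 4** *Let $B,B'$ be Hermitian with norms less than $\pi$. For every vector $\xi$,*

$$|(B'-B)\xi|^2\le O\big(\|e^{iB'}-e^{iB}\|\big)\,\xi^*\psi(B)\xi.$$

PROOF. Put $U=e^{iB}$ and $U'=e^{iB'}$. Both $\omega(z)=|1+z|^{1/2}$ and $\chi(z)=\omega(z)\arg z$ are Hölder continuous of order $1/2$ on the circle. Hence

$$(B'-B)\,\omega(U)=\chi(U')-\chi(U)+B'\big(\omega(U)-\omega(U')\big)$$

has norm $O(\|U'-U\|^{1/2})$. Apply this matrix to $\omega(U)^{-1}\xi$, and note that $\omega(U)^{-2}=(2\cos(B/2))^{-1}\le\psi(B)$. □

## 5. CONVERGENCE PROOF FOR SMALL STEPS

In this section $\mathcal G=\mathcal U(n)$ and the data lie in $B_r$. Let

$$\Omega=\{X:\operatorname{Re}X\ge-\tfrac\varepsilon2I\}.$$

On this compact set $\operatorname{Re}(X+Q_j)>0$, so $f$ is smooth in a neighbourhood of it.

Comparing a loss of order $\eta^3$ per step with the gain of order $\eta\varepsilon$ supplied by (9) would allow only steps of order $\varepsilon^{1/2}$. The following proof does better by carrying the cubic loss forward and absorbing it in the next step.

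**Lemma 5** *There is an absolute constant $c_-\in(0,1/2]$ such that, if $0<\eta\le c_-\varepsilon^{1/3}$, the iteration started at any point of $B_r$ remains in $\Omega$.*

PROOF. Conjugating the iterate and all the data by one unitary matrix preserves $B_r$, $\Omega$ and the algorithm. After each step, conjugate by $U=e^{i\eta A/2}$. The update becomes $X\mapsto UXU$, and $X^{-1}Q_j$ becomes $U^*X^{-1}Q_jU^*$, a change of norm at most $\pi\eta$.

Let $A^-$ be the value of $A$ at the preceding step. The induction hypothesis is that there is a matrix $P^-$ with

$$0\le P^-\le10I,\qquad Z:=\operatorname{Re}X+\eta^3A^-P^-A^-\ \ge\ \tfrac\eta2P^-.\tag{10}$$

Initially take $P^-=0$ and $A^-=0$.

Assume (10). For small $c_-$, the matrix $E=-\eta^3A^-P^-A^-$ has norm at most $10\pi^2\eta^3\le\varepsilon/2$. Thus $X\in\Omega$ and $0\le Z\le2I$. Define $P$ by (9). Then $\|P\|\le\pi+6<10$ and

$$P\ge\mathcal PZ+\tfrac\varepsilon2W.\tag{11}$$

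It remains to prove that $Z^+:=\operatorname{Re}(UXU)+\eta^3APA$ satisfies $Z^+\ge\frac\eta2P$.

Write $\mathcal M=\mathcal M_A$, which has norm at most $\pi$, and $H=KZ+ZK-Z$, so that $V=P+H$. Expanding $\operatorname{Re}(UXU)=\cos(\eta\mathcal M)\operatorname{Re}X-\sin(\eta\mathcal M)\operatorname{Im}X$ gives

$$Z^+=(1-\eta)Z+\eta P+\eta(KZ+ZK)-\frac{\eta^2}2\mathcal M^2Z-\frac{\eta^3}6\mathcal M^2H+\eta^3\Big(APA-\frac16\mathcal M^2P\Big)+E+O(\eta^4).\tag{12}$$

Fix a unit vector $\xi$ and put

$$z=|\xi|_Z^2,\qquad p=|\xi|_P^2,\qquad y=|K\xi|_Z^2+|A\xi|_Z^2,\qquad w=\xi^*W\xi\ge1.$$

For any Hermitian $N$,

$$2\,\xi^*(\mathcal M^2N)\xi=(A\xi)^*N(A\xi)+\operatorname{Re}(\xi^*NA^2\xi).$$

The five terms following $\eta P$ in (12) are bounded in turn.

(a) By the Cauchy–Schwarz inequality, $2\eta\operatorname{Re}\langle\xi,K\xi\rangle_Z\ge-z/8-8\eta^2y$.

(b) Similarly, $\frac{\eta^2}2\xi^*(\mathcal M^2Z)\xi\le\eta^2y+O(\eta^2)\sqrt z\le\eta^2y+z/8+O(\eta^4)$.

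(c) Each term of $\xi^*(\mathcal M^2H)\xi$ is a $Z$-inner product of one of $\xi$, $K\xi$, $A\xi$ with a vector of length $O(1)$. Hence

$$\tfrac{\eta^3}6\,\xi^*(\mathcal M^2H)\xi\le O(\eta^3)\sqrt{y+z}\le\eta^2(y+z)+O(\eta^4).$$

(d) The fourth term contributes

$$\eta^3\big(\tfrac{11}{12}|A\xi|_P^2-\tfrac1{12}\operatorname{Re}\langle\xi,A^2\xi\rangle_P\big)\ge-O(\eta^3)\sqrt p\ge-\eta p/8-O(\eta^5).$$

(e) At the first step $E=0$. At later steps, Lemma 4 and convexity give $|(A^--A)\xi|^2=O(\eta)w$. By (10), both $P^-\le2Z/\eta$ and $P^-\le10I$. Therefore

$$-\xi^*E\xi\le2\eta^3|A\xi|_{P^-}^2+20\eta^3|(A^--A)\xi|^2\le4\eta^2y+O(\eta^4)w.$$

Adding these bounds yields

$$\xi^*Z^+\xi\ge\big(\tfrac34-\eta-\eta^2\big)z+\tfrac78\eta p-14\eta^2y-O(\eta^4)w.$$

The coefficient of $z$ is non-negative because $\eta\le1/2$. Apply Lemma 3 with $s_0=112c_1\eta$, which is at most 1 for small $c_-$. Together with (11), it gives $14\eta^2y\le\eta p/8+O(\eta^4)$. Thus, for an absolute constant $c_2$,

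$$\xi^*Z^+\xi\ge\tfrac34\eta p-c_2\eta^4w.$$

By (11), $p\ge\varepsilon w/2$. If $c_-^3\le1/(8c_2)$, the right side is at least $\eta p/2$, which completes the induction. □

The remaining argument follows a classical pattern [6, 2]: every critical point is shown to be a non-degenerate local minimum, and uniqueness then follows topologically. The matrix $\operatorname{Re}X$ plays the part of the cosine of the distance to the centre of a spherical cap, as used in [10].

**Lemma 6** *Every critical point of $f$ in $\Omega$ lies in $B_r$, and the eigenvalues of the Hessian there lie in $[\varepsilon,1]$.*

PROOF. At a critical point, $V=0$. Let $C=\operatorname{Re}X$ have least eigenvalue $\lambda$, with unit eigenvector $\xi$. Suppose $\lambda<\varepsilon$, so that $|\lambda|<\varepsilon$. Lemma 2 with $E=\lambda I$ gives $\xi^*P\xi>0$, whereas $Z\xi=0$ gives $\xi^*P\xi=0$. Hence $C\ge\varepsilon I$. Lemma 2 with $E=0$ now gives

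$$C-\mathcal TC\ge\varepsilon I\ge\varepsilon C.\tag{13}$$

For Hermitian $H,B,B'$, expanding in an eigenbasis of $H$ shows

$$\operatorname{tr}(HBHB')\le\tfrac12\operatorname{tr}(|H|B|H|B)+\tfrac12\operatorname{tr}(|H|B'|H|B').$$

Put $\mathcal T'=\frac1k\sum_jg(\frac12\operatorname{ad}_{A_j})$. Taking $B,B'\in\{e^{sA_j},e^{-sA_j}\}$ and using (7), both $\operatorname{tr}(H\,\mathcal TH)$ and $\operatorname{tr}(H\,\mathcal T'H)$ are at most $\operatorname{tr}(|H|\,\mathcal T|H|)$.

It follows that the largest eigenvalue $\mu$ of the self-adjoint map $\mathcal T$ has an eigenvector $H_0\ge0$, and that the eigenvalues of $\mathcal T'$ are at most $\mu$. Pairing (13) with $H_0$ gives $1-\mu\ge\varepsilon$. The result follows from (3) and $g\ge0$. □

**Theorem 7 (Convergence)** *Let $\mathcal G$ be $\mathcal U(n)$ or $\mathcal{SO}(n)$, let $0<r<\pi/2$, and let $Q_1,\dots,Q_k\in B_r$. The Karcher mean is unique and is the only critical point of $f$ in $B_r$. If $0<\eta\le c_-(\cos r)^{1/3}$, Algorithm 1 converges to it, and does so from any starting point in $B_r$.*

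PROOF. By Note iv), take $\mathcal G=\mathcal U(n)$. By Lemma 6 and compactness, $\Omega$ contains finitely many critical points, all in $B_r$. By Lemma 5 and (4), the iterates stay in $\Omega$ and $A\to0$. Their accumulation points are therefore critical and their step lengths tend to zero, so they converge to one critical point.

At a critical point the derivative of the update is $\mathrm{id}-\eta\operatorname{Hess}f$, of norm at most $1-\eta\varepsilon$. Each critical point thus attracts a neighbourhood, so the limit is a locally constant function of the starting point. The ball $B_r$ is connected and each critical point is its own limit. Hence $\Omega$ contains exactly one critical point $\bar X$.

To identify the global minimisers, the reflection idea of [2] is applied to eigenvalues. Define $2\pi$-periodic functions by $F_\pm(\theta)=\theta$ on $[-r,r]$ and, on $[r,2\pi-r]$,

$$F_+(\theta)=\min\{\theta,\ 2\pi-2r-\theta,\ \tfrac\pi2\},\qquad F_-(\theta)=\max\{2r-\theta,\ \theta-2\pi,\ -\tfrac\pi2\}.$$

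They are 1-Lipschitz, take values in $[-\pi/2,\pi/2]$, and satisfy $F_+>F_-$ on $(r,2\pi-r)$. Put $\Phi_\pm(e^{i\theta})=e^{iF_\pm(\theta)}$. If unitaries $X,Y$ have orthonormal eigenvectors $\xi_a,\zeta_b$ with eigenvalues $x_a,y_b$, then

$$\|\Phi_\pm(X)-\Phi_\pm(Y)\|_F^2=\sum_{a,b}|\Phi_\pm(x_a)-\Phi_\pm(y_b)|^2\,|\xi_a^*\zeta_b|^2\le\|X-Y\|_F^2.$$

So the maps $\Phi_\pm$ do not increase lengths of curves. They fix the data, and hence do not increase $f$.

If $X$ is a global minimiser, then both $\Phi_\pm(X)$ are global minimisers lying in $\Omega$, so both equal $\bar X$. Their equality forces $X\in B_r$, and then $X=\bar X$. □

## 6. FAILURE OF LARGER STEPS

The crossing in Section 3 used a long first step. The next construction produces one with an arbitrarily short step.

**Theorem 8 (Sharpness)** *There are absolute constants $c_+$ and $k$ with the following property. Let $\mathcal G$ be $\mathcal U(n)$, $n\ge2$, or $\mathcal{SO}(n)$, $n\ge4$. Let $0<r<\pi/2$ and $c_+(\cos r)^{1/3}\le\eta\le1$. Then there are $Q_1,\dots,Q_k\in B_r$ for which Algorithm 1 converges to a point having an eigenangle in $[\frac\pi2+\frac1{5k},\pi)$, and hence not to the Karcher mean. On $\mathcal U(2)$ this happens for a non-empty open set of data, and the limit is a non-degenerate local minimum of $f$.*

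PROOF. Work on $\mathcal U(2)$ in the coordinates of Section 2.2. Let $k$ be a sufficiently large absolute constant, and put

$$\tau=\frac\eta k,\qquad\alpha=\frac{\pi\tau}{3(1-\tau)},\qquad o=J(0),\qquad u=J(\pi/2),\qquad b=J(\alpha).$$

As vectors in $\mathbb R^4$, $u$ and $I$ are orthonormal and tangent to the sphere at $o$. Take the following reference points, in this order:

- $k-4$ copies of $(0,o)$;
- two copies of $(0,J(2\pi/3))$;
- one copy of $(\pi/2,I)$;
- one copy of $(0,-b)$.

Each satisfies $|s|+\delta(y,I)=\pi/2$. Denote them by $(s_j^0,y_j^0)$, and consider any data satisfying

$$|s_j-s_j^0|+\delta(y_j,y_j^0)<\gamma\tau^3,\qquad|s_j|+\delta(y_j,I)\le r,\tag{14}$$

where $\gamma<1/10$ is a small absolute constant.

Moving each reference point towards $(0,I)$ shows that the set (14) has non-empty interior whenever $\pi/2-r<\gamma\tau^3$. Since $\pi/2-r<\frac\pi2\cos r$, this holds with $c_+=k(\pi/(2\gamma))^{1/3}$.

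*The first step.* By (14) and the triangle inequality, all the representatives are admissible at $Q_1$, so (6) applies. Evaluate that formula first at the reference values. Since $\log_o(-b)=-(\pi-\alpha)u$ and $\tau(\pi/3+\alpha)=\alpha$, it gives

$$t_1=\frac{\pi\tau}2,\qquad x_1=\exp_o(\alpha u+t_1I).$$

The path $s\mapsto\exp_o(\alpha u+sI)$, $0\le s\le t_1$, joins $b$ to $x_1$. With $\rho^2=\alpha^2+s^2\le1$, its squared speed is

$$\frac{s^2}{\rho^2}+\frac{\alpha^2}{\rho^2}\,\frac{\sin^2\rho}{\rho^2}\le1-\frac{\alpha^2}4.$$

Therefore

$$t_1-\delta(x_1,b)\ge\frac{t_1\alpha^2}8\ge\frac{\pi^3\tau^3}{144}>\frac{\tau^3}5.$$

Now pass to the data (14). The derivatives of $\log_xy$ in $x$ and $y$ are $O(1/(\pi-\delta(x,y)))$. This is $O(1/\tau)$ for the last point and $O(1)$ for the others. Each logarithm enters (6) with coefficient $\tau$, and $k\tau\le1$, so $(t_1,x_1)$ changes by $O(\gamma\tau^3)$. For small $\gamma$, the first iterate therefore lies in

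$$S=\Big\{(t,x):\ \delta(x,b)+\frac{\tau^3}{10}\le t\le\frac5k\Big\}.$$

*The set $S$ is invariant.* On $S$, replace the last representative by $(s_k+\pi,-y_k)$. For this point, and for the point near $(\pi/2,I)$, the left side of (5) is at most

$$\pi-t+\delta(x,b)+\gamma\tau^3<\pi.$$

For the other points it is at most $2\pi/3+O(1/k)$. So (6) holds on $S$ with the new representatives. The average of their first coordinates is $t_*=3\pi/(2k)+O(k^{-3})$, which lies in $[4.7/k,\,5/k]$.

For $(t,x)\in S$, the points $x$, $o$ and $b$ are within $O(1/k)$ of one another. Since $\log_xy=y-x+O(|y-x|^2)$ for nearby points, each of the first $k-4$ points satisfies $\log_xy_j-\log_xb=-\alpha u+O(k^{-2})$. The remaining four such differences sum to $\frac{4\pi}3u+\frac\pi2I+O(1/k)$. As $k\alpha=\pi\eta/3+O(1/k)$,

$$k\big(v(x)-\log_xb\big)=\frac{(4-\eta)\pi}3u+\frac\pi2I+O(1/k).$$

The main term has length at most $\pi\sqrt{73}/6<4.48$. Hence, for large $k$,

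$$|v(x)-\log_xb|\le4.5/k.\tag{15}$$

Because $\exp_x$ is 1-Lipschitz,

$$\delta(x',b)\le|\eta v(x)-\log_xb|\le(1-\eta)\,\delta(x,b)+4.5\,\eta/k.$$

Subtracting this from $t'=(1-\eta)t+\eta t_*$ gives

$$t'-\delta(x',b)\ge(1-\eta)\big(t-\delta(x,b)\big)+\frac\eta{5k}\ge\frac{\tau^3}{10}.\tag{16}$$

Also $t'\le5/k$, so $(t',x')\in S$.

*The limit.* Near $S$, with the new representatives,

$$f=\frac1k\sum_j(t-s_j)^2+\frac1k\sum_j\delta^2(x,y_j).$$

On the convex ball $\delta(x,b)\le5/k$, the second sum has Hessian $2\,\mathrm{id}+O(1/k)$. So $f$ has at most one critical point in $S$, and any such point is a non-degenerate local minimum. By (4) and compactness, the iterates converge to such a point, $(t_*,x_*)$.

There $v(x_*)=0$, so (15) gives $\delta(x_*,b)\le4.5/k$. The eigenangle $t_*+\delta(x_*,I)$ is thus at least $\frac\pi2+\frac1{5k}$ and at most $\frac\pi2+\frac{10}k$. By Theorem 7, the Karcher mean lies in $B_r$. □

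The restrictions on $n$ are necessary. The groups $\mathcal U(1)$, $\mathcal{SO}(2)$ and $\mathcal{SO}(3)$ are covered by the constant curvature result of [3].

Several common safeguards do not remove the failure. Inequality (16) holds for any later steps in $(0,1]$, so reducing the step after the first iteration does not help. By (4), Armijo backtracking from a unit trial step, with parameter at most $1/2$, accepts that step. Restarting does not help on $\mathcal U(4)$ either. For the data $Q_j\oplus Q_{k+1-j}$, every data point has a block among $Q_1,\dots,Q_{k-4}$, so every data point is a bad start.

The step restriction also limits the speed of convergence. By Lemma 6, the local contraction factor at the mean is at most $1-\eta\cos r$. For the two points $\operatorname{diag}(e^{\pm ir},e^{\mp ir})$, the Hessian at the mean has the eigenvalue $r\cot r\le\frac\pi2\cos r$. On the groups of Theorem 8, the best worst-case factor among safe steps in $(0,1]$ is therefore $1-\Theta((\cos r)^{4/3})$.

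Theorem 8 concerns Algorithm 1, which makes no use of the centre of the ball. If the centre is known, then after each step every eigenvalue with negative real part can be reflected in the imaginary axis. As with $\Phi_\pm$, this does not increase $f$ and it keeps the iterates in $\Omega$. By (4) and the uniqueness of the critical point, the unit step then converges for all $r<\pi/2$. Eigenvalue clipping is used in a similar way for Bures–Wasserstein barycentres in [1].

## 7. CONCLUSION

For data in a spectral ball of radius $r<\pi/2$ in $\mathcal U(n)$, $n\ge2$, or $\mathcal{SO}(n)$, $n\ge4$, the largest safe step in $(0,1]$ for the centre of mass algorithm was shown to be of order $(\cos r)^{1/3}$. Hence no fixed step in that range works on all these balls, although the mean is unique on each. The optimal constants, and the exact radius at which the unit step first fails, were not determined.

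## 8. REFERENCES

[1] A. Afham. Projected Riemannian gradient descent for the Bures–Wasserstein barycenter: dimension-independent linear convergence at unit step size. arXiv:2609.03762, 2026.

[2] B. Afsari. Riemannian $L^p$ center of mass: existence, uniqueness, and convexity. *Proc. Amer. Math. Soc.*, 139:655–673, 2011.

[3] B. Afsari, R. Tron, and R. Vidal. On the convergence of gradient descent for finding the Riemannian center of mass. *SIAM J. Control Optim.*, 51:2230–2260, 2013.

[4] A. B. Aleksandrov and V. V. Peller. Operator Hölder–Zygmund functions. *Adv. Math.*, 224:910–966, 2010.

[5] Y. Boukhateb, V.-E. Brunel, and A. J. Stromme. Geometry and barycenters in large CAT($\kappa$) spaces. arXiv:2610.17909, 2026.

[6] K. Grove and H. Karcher. How to conjugate $C^1$-close group actions. *Math. Z.*, 132:11–20, 1973.

[7] K. Grove, H. Karcher, and E. A. Ruh. Jacobi fields and Finsler metrics on compact Lie groups with an application to differentiable pinching problems. *Math. Ann.*, 211:7–21, 1974.

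[8] H. Karcher. Riemannian center of mass and mollifier smoothing. *Comm. Pure Appl. Math.*, 30:509–541, 1977.

[9] H. Karcher. Riemannian center of mass and so called karcher mean. arXiv:1407.2087, 2014.

[10] W. S. Kendall. Probability, convexity, and harmonic maps with small image I: uniqueness and fine existence. *Proc. London Math. Soc.*, 61:371–406, 1990.

[11] G. Lindblad. On the generators of quantum dynamical semigroups. *Comm. Math. Phys.*, 48:119–130, 1976.

[12] J. H. Manton. A globally convergent numerical algorithm for computing the centre of mass on compact Lie groups. In *Proc. ICARCV*, Kunming, China, 2004.

[13] M. Miglioli. Circumcenters in Finsler unitary groups. arXiv:2108.05031, 2021.
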